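\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Cin}{\underline{\mathcal{C}}}
\newcommand{\Cout}{\overline{\mathcal{C}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{On the Capacity of the Gaussian MAC Interfering with a P2P Link Beyond Joint Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A 2-user Gaussian multiple access channel (MAC) and a point-to-point (P2P) link that interfere with each other are studied. Under strong interference, joint decoding of all messages meets a known outer bound if the sum-rate constraint of the P2P receiver is redundant. We prove that in every other case of strong interference this outer bound is loose, and that joint decoding is then optimal if and only if the two cross gains of the MAC are equal. Nevertheless, under an explicit arithmetic condition, a lattice scheme achieves every point of the outer bound whose MAC rates exceed explicit thresholds. The scheme also gives the exact sum capacity in new regimes, where the interference from the MAC may be weak. For instance, if the powers are equal, the P2P transmitter interferes strongly, and the cross gains of the MAC have an irrational ratio, then the sum capacity is obtained exactly at every sufficiently high SNR.
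\end{abstract}

\begin{IEEEkeywords}
Gaussian MAC, capacity region, sum capacity, strong interference, interference alignment.
\end{IEEEkeywords}

\section{Introduction}
The Gaussian interference channel (IC) with strong interference is one of the few interference networks with a known capacity region \cite{Carleial,Sato,HK}. Each of its receivers can decode both messages, so that the capacity region is an intersection of two multiple access channel (MAC) regions.

Chaaban and Sezgin \cite{CS} studied how far this carries over to the PIMAC, a 2-user MAC interfering with a point-to-point (P2P) link. Their main theorem \cite[Theorem 2]{CS} states that joint decoding of all messages is optimal if all cross links are strong and the P2P receiver collects at least as much power as the MAC receiver. They also settled several cases of very strong interference. Zhu, Shang, Chen and Poor \cite{ZSCP} treated the one-sided channel. They pointed out that, with strong Gaussian interference, the usual argument does not give the sum-rate constraint of the P2P receiver. Further sufficient conditions for the optimality of decoding all interference are given in \cite{CSBP,Farsani}. Interference alignment is known to be useful in such networks from deterministic models and high-SNR or constant-gap analyses \cite{BW,GCDS,FW}, which do not determine the Gaussian capacity exactly.

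We improve the main theorem of \cite{CS} in two ways. First, we give necessary and sufficient conditions for each of its two bounds to be tight, for all powers and all strong cross gains. This needs a new converse, and a scheme which beats joint decoding whenever the missing sum-rate constraint is active and the cross gains of the MAC differ. In particular, the constraint left open in \cite{ZSCP} is false in all such cases.

Second, we obtain exact capacity results where joint decoding is not optimal. The power condition of \cite[Theorem 2]{CS} implies $K\le1$ for a certain load factor $K$. We relax this to $K\le\Gamma$, where $\Gamma\ge1$ measures how far the ratio of the cross gains is from simple fractions. Under strong interference, this gives the capacity region above two rate thresholds. If the MAC supports these thresholds, it gives the sum capacity, even with weak interference from the MAC. We do not determine the whole capacity region in these new cases.

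Our lattice scheme builds on compute-and-forward \cite{NG,OEN}. Lattice alignment has given exact capacity results for other interference networks \cite{SJVJ,ZGmany}, and lattice codes can reach the boundary of the MAC region \cite{ZG}. The closest coding results are those on simultaneous decoding of linear codes \cite{Lim,Pastore}, where a condition over all coefficient vectors arises as it does here. An example in \cite{Lim} has one receiver decoding both codewords and another decoding their sum. Our converse is related to the proofs of Costa's corner point \cite{PW,BPS} and, like \cite{BPS}, uses the I-MMSE relation.

Section \ref{Model} describes the model and Section \ref{Bounds} states the bounds. Strong interference is treated in Section \ref{Strong} and the sum capacity in Section \ref{Sum}. Section \ref{Conc} concludes, and the longer proofs are collected in the appendices.

\section{System Model}
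\label{Model}
The outputs of the PIMAC are
\begin{align}
Y_1&=X_1+X_2+cX_3+Z_1,\\
Y_2&=aX_1+bX_2+X_3+Z_2,
\end{align}
where the noises are i.i.d. $\mathcal{N}(0,1)$. The real gains $a,b,c$ are called $h_{12},h_{22},h_{31}$ in \cite{CS}. We assume $ab\ne0$ throughout. Interference is called \emph{strong} if $a^2,b^2,c^2\ge1$.

The messages $M_1,M_2,M_3$ are independent and uniform, with rates $R_1,R_2,R_3$. Transmitter $i$ maps $M_i$ to $X_i^n$ subject to $\E\|X_i^n\|^2\le nP_i$, where $P_i>0$. Receiver 1 wants $(M_1,M_2)$ and receiver 2 wants $M_3$. The capacity region $\cC$ is the closure of the set of rate triples for which the average error probability can be made to vanish. The maximum of $R_\Sigma=R_1+R_2+R_3$ over $\cC$ is the sum capacity $C_\Sigma$.

Logarithms are natural, $\C(x)=\frac12\log(1+x)$, and $[x]^+=\max\{x,0\}$. The powers seen at receiver 2 are
\begin{align}
Q_1=a^2P_1,\qquad Q_2=b^2P_2,\qquad Q=Q_1+Q_2,\qquad N=1+Q+P_3.
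\end{align}
We also write $A_1=aX_1$, $A_2=bX_2$ and $U=A_1+A_2$.

\section{Outer and Inner Bounds}
\label{Bounds}
We first recall the known bounds, in the notation of \cite{CS}.

\begin{definition}
For $\mathcal{S}\subseteq\{1,2,3\}$, the region $\cC^M(\mathcal{S},j)$ consists of the nonnegative rates $(R_i)_{i\in\mathcal{S}}$ with $\sum_{i\in\mathcal{T}}R_i\le\C(\sum_{i\in\mathcal{T}}h_{ij}^2P_i)$ for all $\mathcal{T}\subseteq\mathcal{S}$. Here $h_{ij}$ is the gain from transmitter $i$ to receiver $j$.
\end{definition}

\begin{lemma}[{\cite[Lemma 1 and Theorem 1]{CS}}]
\label{Known}
The joint decoding region $\Cin=\cC^M(\{1,2,3\},1)\cap\cC^M(\{1,2,3\},2)$ is contained in $\cC$. If $c^2\ge1$, then
\begin{align}
C_\Sigma\le\overline{C}_\Sigma\triangleq\min\{\C(P_1+P_2)+\C(P_3),\ \C(P_1+P_2+c^2P_3)\}.
\end{align}
Under strong interference, $\cC\subseteq\Cout$, where
\begin{align}
\Cout=\left\{(R_1,R_2,R_3)\in\cC^M(\{1,2,3\},1):\ (R_i,R_3)\in\cC^M(\{i,3\},2),\ i=1,2\right\}.
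\end{align}
\end{lemma}

Under strong interference we have $Q_i\ge P_i$. Hence $\Cin$ is obtained from $\Cout$ by adding the single constraint
\begin{align}
\label{Missing}
R_\Sigma\le\tfrac12\log N.
\end{align}
Our new converse shows that (\ref{Missing}) does hold along one line.

\begin{theorem}
\label{Outer}
Let $a^2\ge1$, and let $c$ be arbitrary. If $(R_1,R_2,R_3)\in\cC$ with $R_3=\C(P_3)$ and $R_1+R_3=\C(Q_1+P_3)$, then
\begin{align}
R_2\le\C\left(\frac{Q_2}{1+Q_1+P_3}\right).
\end{align}
\end{theorem}
\begin{proof}
The first equality forces receiver 2 to resolve the total interference $U$. The second then forces it to resolve $M_2$. See Appendix \ref{OuterProof}.
\end{proof}

Elsewhere, receiver 2 may resolve $U$ without resolving its two summands. To exploit this, define
\begin{align}
\label{Gamma}
\Gamma=\min_{u_1,u_2\in\mathbb{Z}\setminus\{0\}}\frac{u_1^2Q_2+u_2^2Q_1+P_1P_2(bu_1+au_2)^2}{Q}.
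\end{align}
Only finitely many pairs compete in this minimum. We have $\Gamma\ge1$, with equality if and only if $|a|=|b|$.

\begin{theorem}
\label{Inner}
For any $c$, a triple $(R_1,R_2,R_3)\in\cC^M(\{1,2,3\},1)$ with $R_3\le\C(P_3)$ belongs to $\cC$ if
\begin{align}
R_i+R_3&\le\tfrac12\log(NQ_i/Q),\qquad i=1,2,\label{L1}\\
R_\Sigma&\le\tfrac12\log(N\Gamma),\label{L2}\\
R_\Sigma+R_3&\le\tfrac12\log\left(N(\Gamma+c^2P_3)\right).\label{L3}
\end{align}
\end{theorem}
\begin{proof}
We use superposition coding with Gaussian inputs, where the cloud centers are $A_1$ and $A_2$ reduced modulo a common lattice. The private parts then align at receiver 2 and remain separable at receiver 1. See Appendix \ref{InnerProof}.
\end{proof}

\section{The PIMAC with strong interference}
\label{Strong}
\subsection{Tightness of the known bounds}
Consider the conditions
\begin{align}
Q+P_3&\ge P_1+P_2+c^2P_3,\label{S1}\\
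Q&\ge(P_1+P_2)(1+P_3),\label{S2}\\
a^2&\ge1+Q_2+P_3,\label{S3}\\
b^2&\ge1+Q_1+P_3.\label{S4}
\end{align}

\begin{theorem}
\label{Tri}
Suppose that the PIMAC has strong interference.
\begin{enumerate}
\item If at least one of (\ref{S1})--(\ref{S4}) holds, then $\Cin=\cC=\Cout$.
\item If none of them holds and $a=b$, then $\Cin=\cC\subsetneq\Cout$.
\item If none of them holds and $a\ne b$, then $\Cin\subsetneq\cC\subsetneq\Cout$ and $C_\Sigma>\frac12\log N$.
\end{enumerate}
\end{theorem}
\begin{proof}
The outer bound is loose by Theorem \ref{Outer}. To beat the inner bound, both MAC users add rare pulses to Gaussian codewords, with amplitudes that agree at receiver 2 and differ at receiver 1. See Appendix \ref{TriProof}.
\end{proof}

The new part of this theorem is the strict inclusions. Condition (\ref{S1}) is that of \cite[Theorem 2]{CS}, conditions (\ref{S3}) and (\ref{S4}) are those of \cite[Theorem 3]{CS}, and (\ref{S2}) appears in \cite[Theorem 4]{CS} with a further assumption on $c$. The equality in the second case is Sato's argument \cite{Sato}.

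Without strong interference, $\Cin$ excludes one of the single-user capacities $\C(P_i)$. Theorem \ref{Tri} therefore lists all channels with $\cC=\Cin$.

\subsection{Achieving the outer bound by alignment}
Although $\Cout$ is loose in the third case, a large part of it can still be achievable. Define the load factor and the thresholds
\begin{align}
K=\frac{e^{2\overline{C}_\Sigma}}{N},\qquad
r_1=\left[\tfrac12\log\frac{KQ}{Q_2}\right]^+,\qquad
r_2=\left[\tfrac12\log\frac{KQ}{Q_1}\right]^+.
\end{align}
We have $K\le1$ exactly when (\ref{S1}) or (\ref{S2}) holds. If $K>1$, the sum rate of joint decoding falls short of $\overline{C}_\Sigma$ by at least $\frac12\log K$.

\begin{theorem}
\label{Region}
Suppose that the PIMAC has strong interference and that $K\le\Gamma$. Then a triple with $R_1\ge r_1$ and $R_2\ge r_2$ belongs to $\cC$ if and only if it belongs to $\Cout$.
\end{theorem}
\begin{proof}
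The converse is Lemma \ref{Known}. A point of $\Cout$ satisfies $R_3\le\C(P_3)$ and $R_\Sigma\le\frac12\log(NK)$, which gives (\ref{L2}). Subtracting $R_2\ge r_2$ or $R_1\ge r_1$ gives (\ref{L1}). Since $Q\ge P_1+P_2$ and $c^2\ge1$, we have $K\le c^2$. Thus $K(1+P_3)\le\Gamma+c^2P_3$, which gives (\ref{L3}). Theorem \ref{Inner} now applies.
\end{proof}

\section{The sum capacity of the PIMAC}
\label{Sum}
For the sum capacity, the interference caused by the MAC users need not be strong.

\begin{theorem}
\label{SumCap}
If $c^2\ge1$, $K\le\Gamma$ and $(r_1,r_2)\in\cC^M(\{1,2\},1)$, then
\begin{align}
C_\Sigma=\min\{\C(P_1+P_2)+\C(P_3),\ \C(P_1+P_2+c^2P_3)\}.
\end{align}
\end{theorem}
\begin{proof}
Choose $(R_1,R_2)\in\cC^M(\{1,2\},1)$ with $R_i\ge r_i$ and $R_1+R_2=\C(P_1+P_2)$. Let $R_3=\C(\gamma)$, where $\gamma=\min\{P_3,\,c^2P_3/(1+P_1+P_2)\}$. This triple lies in $\cC^M(\{1,2,3\},1)$, as is seen by decoding $X_3$ first. Its sum is $\overline{C}_\Sigma=\frac12\log(NK)$, so (\ref{L1}) and (\ref{L2}) follow as before. Moreover $K\le e^{2r_1}\le1+P_1$, so that $K\gamma\le c^2P_3$ and (\ref{L3}) holds. Theorem \ref{Inner} and Lemma \ref{Known} complete the proof.
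\end{proof}

As an example, let $P_1=P_2=P_3=100$, $a=1$, $b=1.5$ and $c^2=21$. None of (\ref{S1})--(\ref{S4}) holds. We find $K=2301/426<1800/325=\Gamma$, $e^{2r_1}<7.9$ and $e^{2r_2}<17.6$. Hence $C_\Sigma=\C(2300)$, which is about $5.58$ bits, while joint decoding achieves at most $4.37$ bits. The hypotheses of Theorem \ref{SumCap} remain true on an open neighborhood of this channel.

The next two corollaries show that these hypotheses are typical at high SNR.

\begin{corollary}
\label{High}
Fix the gains with $c^2\ge1$, and let $P_1=P_2=P_3=P$. Suppose that $a/b$ is irrational, or that $a/b=r/s$ in lowest terms with
\begin{align}
\label{Rat}
\frac{2r^2s^2}{r^2+s^2}>\frac{2+c^2}{1+a^2+b^2}.
\end{align}
Then $C_\Sigma=\C((2+c^2)P)$ for all sufficiently large $P$.
\end{corollary}
\begin{proof}
For large $P$ we have $\overline{C}_\Sigma=\C((2+c^2)P)$. So $K$ tends to the right side of (\ref{Rat}), and $r_1,r_2$ stay bounded. The fraction in (\ref{Gamma}) equals
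\[
\frac{u_1^2b^2+u_2^2a^2+P(bu_1+au_2)^2}{a^2+b^2}.
\]
Only finitely many pairs keep its first two terms below a given bound. Hence $\Gamma$ tends to the minimum over the pairs with $bu_1+au_2=0$. This is $\infty$ if $a/b$ is irrational, and the left side of (\ref{Rat}) otherwise. Now apply Theorem \ref{SumCap}.
\end{proof}

If interference is also strong, the same proof shows that Theorem \ref{Region} applies for large $P$, with thresholds that stay bounded as $P$ grows.

\begin{corollary}
\label{Most}
Fix $a$, $P_3$, $c^2\ge1$ and $P_1=P_2=P\ge1$. Then $C_\Sigma=\overline{C}_\Sigma$ for all ratios $\theta=b/a\in[1,2]$ outside a set of Lebesgue measure at most $10\mu$, where $\mu=(1+P_3)/(a^2\sqrt P)$.
\end{corollary}
\begin{proof}
We may assume $\mu<1/10$. Then
\[
K\le\frac{(1+2P)(1+P_3)}{2a^2P}\le K_0\triangleq\tfrac32\mu\sqrt P .
\]
Thus $e^{2r_i}\le\max\{1,5K_0\}\le\sqrt P$, and $(r_1,r_2)\in\cC^M(\{1,2\},1)$. If $\Gamma<K_0$, then by (\ref{Gamma}) there is an integer $1\le u_1<\sqrt{2K_0}$ such that $\theta u_1$ is within $\sqrt{5K_0/P}$ of an integer. For each $u_1$, these $\theta$ have measure at most $2\sqrt{5K_0/P}$. The total is at most $3\sqrt{10}\,\mu<10\mu$.
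\end{proof}

For $c^2\ge1+2P$, the value $\overline{C}_\Sigma$ is the interference-free sum capacity. Joint decoding reaches it only if $a^2+b^2\ge2(1+P_3)$. By Corollary \ref{Most}, it is reached for most ratios in $[1,2]$ once $a^2$ is large compared with $(1+P_3)/\sqrt P$.

\begin{remark}
Theorems \ref{Tri}--\ref{SumCap} also hold for the one-sided channel $c=0$ of \cite{ZSCP}, if their statements are read with $c^2=\infty$. Indeed, a code for a large $c$ also works for $c=0$, because receiver 1 can add a simulated $cX_3^n$ to its output. The converse bounds that remain for $c^2=\infty$ hold for every $c$.
\end{remark}

\section{Conclusion}
\label{Conc}
For the PIMAC with strong interference, we determined exactly when joint decoding is optimal and exactly when the outer bound of \cite{CS} is tight. Under the condition $K\le\Gamma$, lattice alignment achieves this outer bound above two rate thresholds. It also gives the sum capacity if $c^2\ge1$ and the MAC supports these thresholds. The full capacity region in the third case of Theorem \ref{Tri} remains open.

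\appendices

\section{Proof of Theorem \ref{Outer}}
\label{OuterProof}
In this appendix all signals are vectors in $\mathbb{R}^n$. The vectors $Z,Z',Z'',G$ are standard Gaussian, independent of each other and of all inputs.

\begin{lemma}
\label{Resolve}
For each $n$, let $V$ and $X$ be independent, with $\E\|V\|^2\le nP_V$ and $\E\|X\|^2\le nP$, where $P>0$. Let $Y=V+X+Z$, and let $\Xi$ stand for either $X$ or $Z$. If
\[
I(X;X+Z)\ge n\C(P)-o(n)\qquad\text{and}\qquad I(V;\Xi+Z'|Y)=o(n),
\]
then $I(V;\sqrt s\,V+Z''|Y)=o(n)$ for every fixed $s>0$.
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1]$ and put
\[
\Psi=X+Z+\sqrt\delta\,G,\qquad Y'=V+\Psi,\qquad \Theta=\Xi+Z',\qquad \nu=1+P+\delta.
\]

We first show that $\E[\Xi|\Psi]$ is almost linear. Let $\rho=\nabla\log p_\Psi(\Psi)$. Fisher information decreases when Gaussian noise is added, so de Bruijn's identity gives
\[
\frac\delta2\,\E\|\rho\|^2\le h(\Psi)-h(X+Z)\le\frac{n\delta}{2(1+P)}+o(n).
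\]
Let $\xi=\rho+\Psi/\nu$. Since $\E\langle\rho,\Psi\rangle=-n$ and $\E\|\Psi\|^2\le n\nu$, we get
\[
\E\|\xi\|^2\le\frac n{1+P}-\frac n\nu+o(n)\le n\delta+o(n).
\]
Gaussian integration by parts gives $\E[Z|\Psi]=-\rho$ and $\E[X|\Psi]=\Psi+(1+\delta)\rho$. In both cases,
\begin{align}
\label{Linear}
\E[\Xi|\Psi]=\kappa\Psi+\xi',\qquad \kappa\ge\kappa_0\triangleq\frac{\min\{1,P\}}{2+P},\qquad\|\xi'\|\le2\|\xi\|.
\end{align}

Next, let $S_t=\sqrt t\,V+Z''$, $e_t=V-\E[V|Y',S_t]$ and $m_t=\frac1n\E\|e_t\|^2\le P_V$. Let $\tilde m_t$ be the corresponding error when $\Theta$ is observed as well. The vector $e_t$ is a function of $(V,Z'',\Psi)$, and $(V,Z'')$ is independent of $(\Xi,\Psi)$. By orthogonality, $\E\langle e_t,\Psi\rangle=\E\langle e_t,Y'-V\rangle=-nm_t$. Thus (\ref{Linear}) gives
\[
\E\langle e_t,\Theta\rangle=\E\langle e_t,\E[\Xi|\Psi]\rangle=-\kappa nm_t+\E\langle e_t,\xi'\rangle.
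\]
Correcting the estimate by a multiple of $\Theta$ shows that $n(m_t-\tilde m_t)\ge(\E\langle e_t,\Theta\rangle)^2/\E\|\Theta\|^2$. As $\E\|\Theta\|^2\le n(2+P)$, we obtain, uniformly in $t$,
\begin{align}
\label{MMSE}
\kappa_0m_t\le\sqrt{(2+P)(m_t-\tilde m_t)}+2\sqrt{P_V(\delta+o(1))}.
\end{align}

The I-MMSE relation \cite{GSV}, applied conditionally, states that $I(V;S_s|Y')=\frac n2\int_0^sm_t\,dt$ and $I(V;S_s|Y',\Theta)=\frac n2\int_0^s\tilde m_t\,dt$. Therefore
\begin{align*}
\frac n2\int_0^s(m_t-\tilde m_t)\,dt&=I(V;\Theta|Y')-I(V;\Theta|Y',S_s)\\
&\le I(V;Y|Y')+I(V;\Theta|Y)\le\frac{n\delta}2+o(n).
\end{align*}
Here we used $Y'=Y+\sqrt\delta\,G$ and $I(V;Y|Y')\le h(\sqrt\delta\,G)-h(Z|Z+\sqrt\delta\,G)=n\C(\delta)$.

Integrating (\ref{MMSE}) and applying the Cauchy--Schwarz inequality gives $\limsup_n\int_0^sm_t\,dt=O(\sqrt\delta)$, with a constant that depends only on $s,P,P_V$. Finally, $h(S_s|Y)\le h(S_s|Y')$, so $I(V;S_s|Y)\le I(V;S_s|Y')$. Letting $\delta\to0$ proves the lemma.
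\end{proof}

Now take a sequence of codes with vanishing error probability whose rates tend to $(R_1,R_2,R_3)$. Write $Y=U+X_3+Z$ for the output of receiver 2. By Fano's inequality,
\[
H(M_3|Y)=o(n),\qquad H(M_i|X_i+Z'')=o(n),\quad i=1,2.
\]

First apply Lemma \ref{Resolve} with $V=U$, $X=\Xi=X_3$ and $P=P_3$. Its hypotheses hold because $R_3=\C(P_3)$ and $I(U;X_3+Z'|Y)\le H(M_3|Y)$. We get
\begin{align}
\label{UKnown}
I(U;U+Z''|Y)=o(n).
\end{align}

Then apply it with $V=A_2$, $X=A_1+X_3$, $\Xi=Z$ and $P=Q_1+P_3$. An observer of $X+Z$ can decode $M_3$, and then also $M_1$ since $a^2\ge1$. Hence
\begin{align}
\label{Full}
I(X;X+Z)\ge n(R_1+R_3)-o(n)=n\C(Q_1+P_3)-o(n).
\end{align}
Given $Y$, the vector $Z+Z'$ is a function of $(U-Z',M_3)$. So by (\ref{UKnown}),
\[
I(A_2;Z+Z'|Y)\le I(U;U-Z'|Y)+H(M_3|Y)=o(n).
\]
The lemma with $s=1/b^2$ now gives $I(X_2;X_2+Z''|Y)=o(n)$. Consequently
\[
H(M_2|Y)\le I(X_2;X_2+Z''|Y)+H(M_2|X_2+Z'')=o(n).
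\]
Using (\ref{Full}) once more, we conclude that
\[
nR_2\le h(Y)-h(X+Z)+o(n)\le\frac n2\log\frac N{1+Q_1+P_3}+o(n),
\]
which is the claim.

\section{Proof of Theorem \ref{Inner}}
\label{InnerProof}
For a set $\cE$ of users, write $R(\cE)=\sum_{i\in\cE}R_i$, and similarly $T(\cE)$. Let $C_\cE=\C(\sum_{i\in\cE}h_{i1}^2P_i)$. We need two lemmas. The first is standard Han--Kobayashi superposition coding \cite{HK}, compare \cite[Theorem 1]{ZSCP}, applied to blocks of $k$ channel uses.

\begin{lemma}
\label{Super}
Let $(W_1,X_1)$, $(W_2,X_2)$ and $X_3$ be independent, with $X_i\in\mathbb{R}^k$ and $\E\|X_i\|^2\le kP_i$. Let $R_3\ge0$ and $0\le T_i\le R_i$ for $i=1,2$. Suppose that
\begin{align}
R(\cE)+T(\cD)&\le\tfrac1kI(X_{\cD\cup\cE};Y_1|X_\cF,W_\cD),\label{Rx1}\\
R_3+\sum_{i\in\{1,2\}\setminus\cD}(R_i-T_i)&\le\tfrac1kI(W_1,W_2,X_3;Y_2|W_\cD)\label{Rx2}
\end{align}
for every partition $\{1,2,3\}=\cD\cup\cE\cup\cF$, with empty parts allowed and $3\notin\cD$. Then $(R_1,R_2,R_3)\in\cC$. The same is true if the inequalities hold up to $o(1)$ along a sequence of such distributions.
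\end{lemma}
\begin{proof}
User $i\in\{1,2\}$ draws i.i.d. cloud centers $W_i$ at rate $R_i-T_i$, and conditionally i.i.d. satellites $X_i$ at rate $T_i$. User 3 draws an i.i.d. codebook. The decoders threshold the information densities in (\ref{Rx1}) and (\ref{Rx2}). At receiver 1, (\ref{Rx1}) controls the event that the users in $\cF$ are correct, those in $\cD$ have the correct center and a wrong satellite, and those in $\cE$ have a wrong center or a wrong $M_3$. At receiver 2, (\ref{Rx2}) controls the event that $M_3$ is wrong and exactly the centers in $\cD$ are correct.

If each of the five partial rates $x$ is replaced by $[x-\delta]^+$, then every left side either drops by at least $\delta$ or refers to an empty event. So the union bound tends to zero once $\delta$ exceeds the $o(1)$ term. Codewords of power above $(1+\delta)P_i$ are replaced by zero, and a fraction $\delta$ of idle slots is appended. Letting $\delta\to0$ proves the lemma.
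\end{proof}

The second lemma bounds the uncertainty about a Gaussian vector that is known modulo a lattice.

\begin{lemma}
\label{Lattice}
Fix $v>0$ and a finite list of positive definite matrices $\Sigma$ of orders $d\in\{1,2\}$. There are lattices $\Lambda\subset\mathbb{R}^k$ of covolume $\mathsf V=(2\pi ev)^{k/2}$ with the following property. For each listed $\Sigma$, a $d\times k$ matrix $G$ with i.i.d. $\mathcal{N}(0,\Sigma)$ columns satisfies $H(G|G\bmod\Lambda)\le k\epsilon(\Sigma)+o(k)$, where each row is reduced modulo $\Lambda$ and
\begin{align}
\label{Eps}
\epsilon(\Sigma)=\max\left\{0,\ \frac12\log\frac{\det\Sigma}{v^d},\ \max_{u\in\mathbb{Z}^d\setminus\{0\}}\frac12\log\frac1{v\,u^T\Sigma^{-1}u}\right\}.
\end{align}
\end{lemma}
\begin{proof}
Let $k\ge4$, and draw $\Lambda$ from the invariant probability measure on lattices of covolume $\mathsf V$. For nonnegative measurable $f$, the mean value formulas of Siegel and Rogers \cite{Siegel,Rogers} state that
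\[
\E\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)=\frac1{\mathsf V}\int f,\qquad
\E\sum_{\substack{\lambda_1,\lambda_2\in\Lambda\\ \text{linearly independent}}}f(\lambda_1,\lambda_2)=\frac1{\mathsf V^2}\iint f.
\]
Let $\phi$ be the density of $G$, and let $F(g,\Lambda)=\sum_{\lambda\in\Lambda^d}\phi(g+\lambda)/\phi(g)$. Then $H(G|G\bmod\Lambda)=\E_G\log F(G,\Lambda)$.

Put $q(u)=u^T\Sigma^{-1}u$, and let $\omega(g)$ be the largest eigenvalue of $\frac1k\Sigma^{-1/2}gg^T\Sigma^{-1/2}$. We average $F$ over $\Lambda$ for fixed $g$. The term $\lambda=0$ contributes 1. The terms of rank $d$ contribute
\[
\frac1{\mathsf V^d\phi(g)}\le\left(\frac{\det\Sigma}{v^d}\right)^{k/2}e^{kd(\omega-1)/2}.
\]
If $d=2$, every term of rank one has the form $ux^T$ with $u\in\mathbb{Z}^2\setminus\{0\}$ and $x\in\Lambda\setminus\{0\}$. A given $u$ contributes
\[
\int\frac{\phi(g+ux^T)}{\mathsf V\phi(g)}\,dx=\frac1{\mathsf V}\left(\frac{2\pi}{q(u)}\right)^{k/2}\exp\left(\frac{\|g^T\Sigma^{-1}u\|^2}{2q(u)}\right)\le(vq(u))^{-k/2}e^{k(\omega-1)/2}.
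\]
With $q_0=\min_{u\ne0}q(u)$, we have $\sum_{u\ne0}(vq(u))^{-k/2}\le e^{k\epsilon(\Sigma)}\sum_{u\ne0}(q_0/q(u))^2$, and the last series converges. Hence
\[
\E_\Lambda F(g,\Lambda)\le\bar F(g)\triangleq\kappa\,e^{k\epsilon(\Sigma)+k|\omega(g)-1|}
\]
for a constant $\kappa$ independent of $k$.

If the list has $j$ members, the sum over the list of $\E_G[F/\bar F]$ has mean at most $j$. So one lattice makes each of these terms at most $j$. For this lattice, Jensen's inequality gives
\[
\E_G\log F\le\log(\kappa j)+k\epsilon(\Sigma)+k\,\E|\omega(G)-1|.
\]
The last expectation tends to zero by the law of large numbers.
\end{proof}

We now prove the theorem. Let $J=R_\Sigma-\frac12\log N$. If $J\le0$, use Lemma \ref{Super} with Gaussian inputs, $W_i=X_i$ and $T_i=0$. Its conditions hold because $NQ_i/Q\le1+Q_i+P_3$.

So assume $J>0$, and set
\[
v=e^{-2J}\frac{Q_1Q_2}Q,\qquad T_i=\frac12\log\frac{Q_i}v\quad(i=1,2),\qquad T_0=\frac12\log\frac Qv.
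\]
For $i=1,2$ we have $T_i=J+\frac12\log\frac Q{Q-Q_i}$, so (\ref{L1}) gives $0<T_i\le R_i$. Also $T_1+T_2-T_0=J$, that is,
\begin{align}
\label{Budget}
R_3+(R_1-T_1)+(R_2-T_2)=\tfrac12\log N-T_0.
\end{align}
Take $X_i\sim\mathcal{N}(0,P_iI_k)$ and $W_i=A_i\bmod\Lambda$. Here $\Lambda$ is given by Lemma \ref{Lattice} for the finitely many covariances that occur below. That lemma also applies conditionally on a jointly Gaussian observation, with $\Sigma$ the conditional covariance, because the conditional mean can be subtracted. Since $W_i$ lives in a cell of volume $\mathsf V$,
\begin{align}
\label{Private}
H(A_i|W_i)=h(A_i)-h(W_i)\ge kT_i.
\end{align}

\emph{Receiver 1.} For $\cD=\emptyset$, (\ref{Rx1}) is a constraint of $\cC^M(\{1,2,3\},1)$. Otherwise, let $\Sigma$ be the per-letter covariance of $A_\cD$ given $(Y_1,X_\cF)$. Then
\[
\Sigma^{-1}=\operatorname{diag}(1/Q_i)_{i\in\cD}+ww^T/t,\qquad t=e^{2C_\cE},
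\]
where $w$ is the restriction of $(1/a,1/b)$ to $\cD$. The chain rule, (\ref{Private}) and Lemma \ref{Lattice} give
\begin{align*}
I(X_{\cD\cup\cE};Y_1|X_\cF,W_\cD)&=H(A_\cD|W_\cD)-H(A_\cD|W_\cD,X_\cF,Y_1)+kC_\cE\\
&\ge k\left(T(\cD)-\epsilon(\Sigma)+C_\cE\right)-o(k).
\end{align*}
It therefore suffices to show that every term in (\ref{Eps}) is at most $C_\cE-R(\cE)$.
\begin{itemize}
\item For the term 0, this is the MAC constraint for $\cE$.
\item The determinant term equals $T(\cD)+C_\cE-C_{\cD\cup\cE}$. Use $T_i\le R_i$ and the MAC constraint for $\cD\cup\cE$.
\item If $u_i$ is the only nonzero entry of $u$, the term is at most $T_i+C_\cE-C_{\cE\cup\{i\}}$. Use $T_i\le R_i$ and the MAC constraint for $\cE\cup\{i\}$.
\item If $u_1u_2\ne0$, then $\cD=\{1,2\}$. So either $\cE=\emptyset$ and $t=1$, or $\cE=\{3\}$ and $t=1+c^2P_3$. By (\ref{L2}) and (\ref{L3}), respectively,
\[
tv\,u^T\Sigma^{-1}u=e^{-2J}\,\frac{t(u_1^2Q_2+u_2^2Q_1)+P_1P_2(bu_1+au_2)^2}Q\ge e^{-2J}(\Gamma+t-1)\ge e^{2R(\cE)},
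\]
which is the required inequality.
\end{itemize}

\emph{Receiver 2.} The vector $W_0=U\bmod\Lambda$ is a function of $(W_1,W_2)$. Hence
\begin{align}
\label{Cloud}
I(W_1,W_2,X_3;Y_2)\ge I(U,X_3;Y_2)-H(U|W_0)\ge k\left(\tfrac12\log N-T_0\right)-o(k).
\end{align}
By (\ref{Budget}), this is (\ref{Rx2}) for $\cD=\emptyset$.

For $\cD=\{i\}$, let $\iota=\frac1kI(A_i;Y_2)=\frac12\log\frac N{N-Q_i}$. Since $N>Q$, we have $\iota<T_i$. Lemma \ref{Lattice} then gives $H(A_i|W_i,Y_2)\le k(T_i-\iota)+o(k)$. With (\ref{Private}),
\[
I(W_i;Y_2)=k\iota-H(A_i|W_i)+H(A_i|W_i,Y_2)\le o(k).
\]
So conditioning on $W_i$ lowers (\ref{Cloud}) by only $o(k)$, and (\ref{Rx2}) follows.

For $\cD=\{1,2\}$, the independence of $X_3$ and $(A_1,A_2)$ gives
\begin{align*}
I(X_3;Y_2|W_1,W_2)&\ge I(X_3;Y_2,W_0)\ge I(X_3;Y_2,U)-H(U|W_0,Y_2)\\
&\ge k\C(P_3)-k\left[T_0-\C\left(\tfrac Q{1+P_3}\right)\right]^+-o(k)\\
&=k\min\left\{\C(P_3),\ \tfrac12\log N-T_0\right\}-o(k).
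\end{align*}
The minimum is at least $R_3$, by assumption and by (\ref{Budget}). All conditions of Lemma \ref{Super} thus hold up to $o(1)$, and the theorem is proved.

\section{Proof of Theorem \ref{Tri}}
\label{TriProof}
\subsection{The equalities}
Each of (\ref{S1})--(\ref{S4}) makes (\ref{Missing}) a consequence of the constraints of $\Cout$. Under (\ref{S1}), use the sum-rate constraint of receiver 1. Under (\ref{S2}), add $R_1+R_2\le\C(P_1+P_2)$ and $R_3\le\C(P_3)$. Under (\ref{S3}), add $R_1\le\C(P_1)\le\C(Q_1/(1+Q_2+P_3))$ and $R_2+R_3\le\C(Q_2+P_3)$. Condition (\ref{S4}) is symmetric. This proves the first case.

If $a=b$, receiver 2 obtains $X_1^n+X_2^n+Z_2^n/a$ after decoding $M_3$. Since $a^2\ge1$, it can then decode $(M_1,M_2)$. Thus (\ref{Missing}) holds on $\cC$, and $\cC=\Cin$.

\subsection{The outer bound is loose}
From now on, assume that (\ref{S1})--(\ref{S4}) all fail. As (\ref{S2}) fails, we may assume by symmetry that $a^2<1+P_3$. Consider the vertex
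\[
R^*=\left(\C\left(\frac{Q_1}{1+P_3}\right),\ \C\left(\frac{Q_2}{1+Q_1+P_3}\right),\ \C(P_3)\right)
\]
of $\cC^M(\{1,2,3\},2)$. It satisfies $R_2^*+R_3^*<\C(Q_2+P_3)$.

It also satisfies all constraints of receiver 1 strictly. For $R_1$, $R_2$ and $R_1+R_2$, this follows from $a^2<1+P_3$ and the failure of (\ref{S4}) and (\ref{S2}), respectively. For the constraints that involve $R_3$, the failure of (\ref{S1}) and $Q_i\ge P_i$ give
\[
P_3+\sum_{i\in\mathcal T}Q_i<c^2P_3+\sum_{i\in\mathcal T}P_i\qquad\text{for all }\mathcal T\subseteq\{1,2\}.
\]
Hence $R^*+(0,\varepsilon,0)\in\Cout$ for small $\varepsilon>0$. By Theorem \ref{Outer}, this point is not in $\cC$.

\subsection{The inner bound is loose if $a\ne b$}
Fix $R^\circ=R^*+(0,\varepsilon,-\varepsilon)$ with $\varepsilon>0$ small. Its entries are positive and add up to $\frac12\log N$. It satisfies the constraints of receiver 1 strictly, and also $R_3^\circ<\C(P_3)$ and $R_i^\circ+R_3^\circ<\C(Q_i+P_3)$ for $i=1,2$.

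We perturb the Gaussian inputs by on-off pulses, as in flash signaling \cite{Verdu}. Their amplitude is on the scale familiar from sparse mixture detection \cite{DJ}. Since (\ref{S3}) and (\ref{S4}) fail, we can choose $\tau$ with
\[
\max\{a^2,b^2\}<\tau<N.
\]
Let $B_1,B_2$ be i.i.d. Bernoulli$(p)$ and $L=\sqrt{2\tau\log(1/p)}$. All limits below are for $p\to0$, so that $pL^2\to0$. Take $k=1$, $X_3\sim\mathcal{N}(0,P_3)$, and
\[
X_1=W_1+\frac La(B_1-p),\qquad X_2=W_2+\frac Lb(B_2-p).
\]
Here $W_1,W_2$ are centered Gaussian, independent of each other and of the pulses, with variances chosen so that $\E X_i^2=P_i$. Define
\[
O=\frac LaB_1+\frac LbB_2+Z_1,\qquad \Delta_1=H(B_1,B_2|O),\qquad\Delta_2=\tfrac12\log(2\pi eN)-h(Y_2).
\]
We claim that $\Delta_1$ and $\Delta_2$ are $o(p)$.

For $\Delta_1$, fix $1<\alpha<\tau/\max\{a^2,b^2\}$. Decide $(0,0)$ if $|O|<\sqrt{2\alpha\log(1/p)}$. Otherwise decide $(1,0)$ or $(0,1)$, according to which of $L/a$ and $L/b$ is nearer to $O$. Without a pulse, the error probability is at most $2p^\alpha$. With one pulse, an error requires $|Z_1|$ to exceed a fixed positive multiple of $\sqrt{\log(1/p)}$, by the choice of $\alpha$ and because $a\ne b$. Two pulses occur with probability $p^2$. The total error probability is thus $O(p^{1+\zeta})$ for some $\zeta>0$, and Fano's inequality gives $\Delta_1=o(p)$.

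Since $Y_2$ has variance $N$, the number $\Delta_2$ is the smallest divergence of its law from a Gaussian law. The Gaussian part of $Y_2$ has variance $s=N-2p(1-p)L^2$. Let $\ell=L/\sqrt s$, let $\phi_x$ be the $\mathcal{N}(x,1)$ density, and let $q=2p/(1+p)$. Comparing $Y_2$ with its conditional law given $B_1=B_2=0$, and using convexity, we get
\[
\Delta_2\le D\big((1-q)\phi_0+q\phi_\ell\,\big\|\,\phi_0\big)+2p^2\ell^2.
\]
With $\lambda=\phi_\ell/\phi_0$, the divergence equals
\[
(1-q)\,\E_{\phi_0}\log(1-q+q\lambda)+q\,\E_{\phi_\ell}\log(1-q+q\lambda).
\]
The first term is nonpositive by Jensen's inequality. For $0<\eta\le1$ we have $\log(1+x)\le x^\eta/\eta$, so the second term is at most $\eta^{-1}q^{1+\eta}e^{\eta(1+\eta)\ell^2/2}$. As $\tau<N$, there is $\beta<1$ with $\ell^2\le2\beta\log(1/p)$ for small $p$. Choosing $\eta$ with $\beta(1+\eta)<1$ gives $\Delta_2=o(p)$.

Now apply Lemma \ref{Super} with
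\[
T_1=T_2=H(B_1)-\Delta_1,\qquad R_i=R_i^\circ+T_i\quad(i=1,2),\qquad R_3=R_3^\circ-\Delta_2-H(B_1+B_2).
\]
These rates are positive for small $p$, and $(R_1,R_2,R_3)\to R^\circ$. There are four kinds of constraints.
\begin{itemize}
\item In (\ref{Rx1}) with $\cE=\emptyset\ne\cD$, the right side is at least $|\cD|H(B_1)-\Delta_1\ge T(\cD)$.
\item In (\ref{Rx1}) with $\cE\ne\emptyset$, the right side is at least $I(X_\cE;Y_1|X_\cD,X_\cF)$. The Gaussian parts of the inputs make this at least $C_\cE-o(1)$. The left side tends to $R^\circ(\cE)<C_\cE$.
\item In (\ref{Rx2}) with $\cD=\emptyset$, the right side is $h(Y_2)-h(L(B_1+B_2)+Z_2)$. This is at least $\frac12\log N-\Delta_2-H(B_1+B_2)$, which equals the left side.
\item In (\ref{Rx2}) with $\cD\ne\emptyset$, conditioning on $(B_1,B_2)$ changes the right side by at most $2H(B_1)\to0$. So the right side tends to $\C(P_3+\sum_{i\in\{1,2\}\setminus\cD}Q_i)$, which exceeds the limit of the left side.
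\end{itemize}
Hence $(R_1,R_2,R_3)\in\cC$ for small $p$. Finally, $2H(B_1)-H(B_1+B_2)=H(B_1,B_2|B_1+B_2)=2p(1-p)\log2$. Therefore
\[
R_\Sigma=\tfrac12\log N+2p(1-p)\log2-2\Delta_1-\Delta_2>\tfrac12\log N
\]
for small $p$. This point violates (\ref{Missing}), so it is not in $\Cin$, and the proof is complete.

\end{document}
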